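# Quadratic scheduling laws for infinite-horizon feedback control: exact optimality and worst-case loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked controllers often transmit when a quadratic form of the estimation mismatch crosses a threshold. This article determines when such a law is optimal and how much it can lose otherwise. We consider average-cost scheduling for a discrete-time linear-quadratic-Gaussian system, with a fixed certainty equivalence controller, a linear remote estimator and nondegenerate innovations. Wang and Hirche stated that a threshold on the one-step cost is optimal whenever the system matrix is diagonalizable. We show that this is incorrect and replace it with three results that need neither diagonalizability nor stability. First, a quadratic law is optimal, at any one transmission price, if and only if the penalized part of the mismatch is memoryless or has scaled orthogonal dynamics and isotropic noise. Second, let $\varrho$ be the price divided by the optimal cost. As $\varrho\to\infty$, the best threshold on the one-step cost loses a factor $(\frac12+o(1))\ln\ln\varrho$ in the worst case, which is attained by diagonal third-order systems. Third, an explicit stationary quadratic law weighted by an observability Gramian costs at most $3.88$ times the optimum, in every dimension and at every price.

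## I. Introduction

When a feedback loop is closed over a network, a scheduler must weigh control quality against the price of communication. The optimal decision is given by the sign of the value of information (VoI) [2], which is obtained from a Bellman equation on the whole state space. A quadratic threshold needs only one matrix and one number. It is therefore important to know whether anything is lost by using one.

Wang and Hirche [1] study this question over an infinite horizon. Their structural result, [1, Theorem 3], states that for a diagonalizable system matrix it is optimal to transmit when the one-step cost of silence exceeds a constant. This article gives the exact condition under which that conclusion holds, and a quantitative substitute when it fails.

### A. Related works

The average-cost formulation goes back to Xu and Hespanha [3]. Threshold laws are known to be optimal for scalar systems [4], [5], and for scaled orthogonal dynamics with isotropic noise [6]; see also [7]. These results give sufficient conditions. We are not aware of an earlier converse.

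For continuous-time integrators, Henningsson [8] found that the optimal trigger is an ellipsoid for all positive definite weights and noise intensities. Andrén et al. [9] computed nonconvex triggers numerically for other second-order systems.

The closest approximation result is due to Cogill, Lall and Hespanha [10]. They construct a quadratic law within a factor six of the optimum, under a stability-type restriction on the system matrix. Li and Lemmon [11] extend quadratic triggers to unstable systems and bound their performance. Triggers based on predicted cost have been compared with periodic control in [12], [13]. We know of no earlier system-independent ratio between a stationary quadratic law and the optimum that covers unstable systems.

### B. Our contributions

We work in the model of [1], with its controller and linear estimator fixed and with nondegenerate innovations. Our contributions are as follows.

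1. We give a necessary and sufficient condition for a quadratic law, with any weight, to be optimal at a given price (Theorem 1). The numerical example of [1] violates it.
2. We determine the asymptotic worst-case loss of the law proposed in [1], including its leading constant (Theorem 2).
3. We construct a stationary quadratic law within a factor $3.88$ of the optimum (Theorem 3). This lowers the factor of [10] and removes its restriction on the system matrix.

### C. Outlines

Section II describes the model. Section III contains the main results, and Section IV gives analytical examples. Section V concludes. Three technical proofs are in the Appendix.

**Notations:** We write $a^+=\max(a,0)$, $a^-=(-a)^+$, $a\wedge b=\min(a,b)$ and $\mathbf E[Y;\mathcal A]=\mathbf E[Y1_{\mathcal A}]$. The symbol $\zeta$ denotes a standard normal scalar. For complex vectors, $x\cdot y=\sum_i x_iy_i$, without conjugation.

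## II. Preliminaries

### A. System model

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$ and independent white Gaussian noises of covariances $W$ and $V$. The regulation cost per stage is $x_k^\top Qx_k+u_k^\top Ru_k$, where $Q\succeq0$ and $R\succ0$. The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $(A,Q^{1/2})$ is detectable. With $S$ the stabilizing solution of the control Riccati equation, set
$$L=(R+B^\top SB)^{-1}B^\top SA,\qquad \Sigma=L^\top(R+B^\top SB)L.$$

### B. Network model

The sensor runs a steady-state Kalman filter with estimate $\hat x^s_k$ and error covariance $P^s$. The scheduler chooses $\delta_k\in\{0,1\}$ causally. If $\delta_k=1$, the estimate is sent at price $\theta>0$ and arrives one step later.

Let $\hat x_k^c$ be the remote estimate and $e_k=\hat x^s_k-\hat x^c_k$. The receiver is fixed as
$$\hat x^c_{k+1}=A\hat x^c_k+Bu_k+\delta_kAe_k,\qquad u_k=-L\hat x^c_k .$$
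Consequently,
$$e_{k+1}=(1-\delta_k)Ae_k+\xi_k, \tag{1}$$
where the filter corrections $\xi_k\sim\mathcal N(0,\Xi)$ are independent, and $\xi_k$ is independent of the scheduler's information at time $k$.

### C. Problem statement

Put $M=A^\top\Sigma A$ and $q(e)=e^\top Me$. By [1, Lemma 2], which follows [2], the average cost of regulation and communication under a law $\gamma$ is $\Psi_0+J(\gamma)$. Here $\Psi_0=\operatorname{tr}(SW+MP^s+\Sigma W)\ge0$ and
$$J(\gamma)=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbf E\big[\theta\delta_k+(1-\delta_k)q(e_k)\big]. \tag{2}$$
Let $J^*$ be the infimum of (2) over all causal laws. The three theorems below hold for (1)–(2) with any triple $(A,M,\Xi)$, $M\succeq0$, that satisfies the following standing assumption.

**Assumption 1.** $\Xi\succ0$ and $M\ne0$.

The first condition is also needed for the transition density in [1]. If the second fails, it is optimal never to transmit.

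**Definition 1.** For a nonzero $\Pi\succeq0$ and $\eta>0$, the *quadratic law* $(\Pi,\eta)$ transmits if and only if $e_k^\top\Pi e_k\ge\eta$. Its cost is $J(\Pi,\eta)$.

The law proposed in [1] has $\Pi=M$.

## III. Main results

We begin with two lemmas. The first collects published Gaussian inequalities.

**Lemma 1.** Let $Z$ be a centered Gaussian vector, and let $\mathcal C,\mathcal C'$ be symmetric convex Borel sets.

1. (Anderson [14]) For every $x$, the function $t\mapsto\Pr(Z+tx\in\mathcal C)$ is nonincreasing on $[0,\infty)$.
2. (Gaussian correlation [15]) $\Pr(Z\in\mathcal C\cap\mathcal C')\ge\Pr(Z\in\mathcal C)\Pr(Z\in\mathcal C')$.
3. (Concentration [16, Theorem 5.6]) If $Z$ is standard, $G$ is $c$-Lipschitz and $t>0$, then $\Pr\big(\pm(G(Z)-\mathbf EG(Z))\ge t\big)\le e^{-t^2/(2c^2)}$ for each sign.

Let $X_{k+1}=AX_k+\xi_k$ be the mismatch without transmissions. It starts at $X_0=0$, except under $\mathbf E_x$ and $\Pr_x$, where $X_0=x$. Define
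$$\Pi_N=\sum_{j<N}(A^j)^\top MA^j,\qquad m_k=\mathbf E\,q(X_k)=\operatorname{tr}(\Pi_k\Xi).$$
The sequence $m_k$ is nondecreasing, with $m_0=0$. The variable $q(X_k)$ is distributed as a convex combination of independent copies of $m_k\zeta^2$. Jensen's inequality therefore gives
$$\mathbf Ef(q(X_k))\le\mathbf Ef(m_k\zeta^2)\quad\text{for convex }f. \tag{3}$$

For a quadratic law, let $\tau=\min\{k\ge1:X_k^\top\Pi X_k\ge\eta\}$ and $p_k=\Pr(\tau>k)$.

**Lemma 2.** Every quadratic law has the following properties.

1. We have $p_1<1$, $\Pr_x(\tau>k)\le p_k$ and $p_{k+j}\le p_kp_j$. Moreover, $\sum_{k\ge t}p_k\le e^{-t/\mathbf E\tau}\,\mathbf E\tau$.
2. For every nonnegative quadratic form $f$, $\mathbf E[f(X_k);\tau>k]\le p_k\mathbf Ef(X_k)$.
3. If $\Pi\succeq M$, then
$$J(\Pi,\eta)=\frac{\theta+\sum_{k\ge0}\mathbf E[q(X_k);\tau>k]}{\mathbf E\tau}. \tag{4}$$

*Proof.* The event $\{\tau>k\}$ restricts the trajectory to a symmetric convex set. Anderson's inequality and the Markov property give the first line of inequalities. For $r_t=\sum_{k\ge t}p_k$, they imply $r_t\le p_t\mathbf E\tau$. Hence $r_{t+1}\le(1-1/\mathbf E\tau)r_t$, which gives the tail bound.

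For 2), it suffices to take $f(x)=(a\cdot x)^2$. By Anderson's inequality, $\Pr(\tau>k\mid a\cdot X_k)$ is nonincreasing in $|a\cdot X_k|$. It is therefore nonpositively correlated with $f(X_k)$.

For 3), the stage cost is bounded and transmissions are regeneration times. The renewal reward theorem gives (4). ∎

### A. Average-cost MDP

We need a bounded solution of the Bellman equation, also when $M$ is singular. It is constructed by the vanishing discount method [17]. Write $\mathcal Pf(x)=\mathbf Ef(Ax+\xi)$ with $\xi\sim\mathcal N(0,\Xi)$.

**Proposition 1.** We have $J^*>0$, and there is a bounded continuous function $\psi$ such that
$$\psi=F^+,\qquad F=J^*-q+\mathcal P\psi,\qquad \psi(0)=\theta. \tag{5}$$
It is invariant under translations in $\ker\Pi_n$. Every causal law satisfies
$$J(\gamma)=J^*+\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbf E\big[\delta_kF^+(e_k)+(1-\delta_k)F^-(e_k)\big]. \tag{6}$$
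In particular, it is optimal to transmit exactly when $F(e_k)\le0$.

In the notation of [1], the differential cost is $h=\theta-\psi$, and $\mathrm{VoI}=-F$.

*Proof.* For $\alpha\in[\frac12,1)$ and $\lambda\ge0$, the map
$$f\mapsto(\lambda-q+\alpha\mathcal Pf)^+ \tag{7}$$
is a contraction on bounded continuous functions. Its fixed point is continuous in $\lambda$, vanishes for $\lambda=0$, and is at least $\lambda$ at the origin. Choose $\lambda_\alpha\in(0,\theta]$ so that the fixed point $\psi_\alpha$ satisfies $\psi_\alpha(0)=\theta$. The subspace $\ker\Pi_n$ is $A$-invariant and lies in $\ker M$. Hence $\psi_\alpha$ is invariant under translations in it.

The Appendix shows that $\sup_\alpha\|\psi_\alpha\|_\infty<\infty$. The Gaussian averages $\mathcal P\psi_\alpha$ are then uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, along some sequence $\alpha\uparrow1$ we have $\lambda_\alpha\to j$ and $\psi_\alpha\to\psi$ locally uniformly. The limit satisfies (5) with $j$ in place of $J^*$.

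Set $h=\theta-\psi$, so that $\mathcal Ph(0)=j$. Checking the two values of $\delta_k$ gives
$$\theta\delta_k+(1-\delta_k)q(e_k)+\mathbf E[h(e_{k+1})\mid e_k,\delta_k]-h(e_k)=j+\delta_kF^+(e_k)+(1-\delta_k)F^-(e_k).$$
Since $h$ is bounded, summation proves (6) and $j=J^*$. Finally, Anderson's inequality shows that each stage $k\ge1$ costs at least $\mathbf E[\theta\wedge q(\xi)]>0$ in expectation. ∎

The next lemma bounds $J^*$ from below. Define
$$\lambda_0=\inf_{T\ge1}\frac{2\theta+\sum_{k<T}m_k}{T},\qquad \kappa=\mathbf E[1\wedge\zeta^2]=1-\sqrt{\frac{2}{\pi e}}=0.5160\ldots$$
Thus $\lambda_0$ is the infimal cost of periodic transmission at price $2\theta$.

**Lemma 3.** If $w,\mu>0$ satisfy $\mathbf E[w\wedge\mu\zeta^2]\ge J^*$, then
$$\theta\le\sum_{k:\,m_k<\mu}\mathbf E(w-m_k\zeta^2)^+ . \tag{8}$$
Consequently, $\lambda_0\le2J^*/\kappa$.

*Proof.* Let $\phi(m)=\mathbf E(w-m\zeta^2)^+$. This function is positive, convex and nonincreasing, and $\phi(\mu)\le w-J^*$. If $m_k<\mu$ for all $k$, the sum in (8) is infinite. Otherwise, let $T$ be the first index with $m_T\ge\mu$.

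Let $\tau^*=\min\{k\ge1:F(X_k)\le0\}$. Since $q$ is bounded on $\{F>0\}$, Lemma 2 gives $\mathbf E\tau^*<\infty$. Optional stopping in (5) yields
$$\theta=\mathbf E\sum_{k<\tau^*}(J^*-q(X_k)).$$

Anderson's inequality and (3) give $\mathbf E_x(w-q(X_k))^+\le\phi(m_k)$ for every $x$. We apply this from time $0$ when $k<T$, and from time $k-T$ otherwise:
$$\mathbf E[w-q(X_k);\tau^*>k]\le\begin{cases}\phi(m_k),&k<T,\\ (w-J^*)\Pr(\tau^*>k-T),&k\ge T.\end{cases}$$
Summing over $k$ and subtracting $(w-J^*)\mathbf E\tau^*$ proves (8).

Now take $w=\mu=J^*/\kappa$. By convexity, $\phi(m)\le w-\kappa m\le w-m/2$ on $[0,w]$. Thus (8) gives $\sum_k(2w-m_k)^+\ge2\theta$. For each $\lambda>2w$, some partial sum $\sum_{k<T'}(\lambda-m_k)$ therefore exceeds $2\theta$. Hence $\lambda_0\le2w$. ∎

### B. Threshold and quadratic structure

The necessity of our condition rests on two geometric lemmas, which are proved in the Appendix.

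**Lemma 4.** Let $\mathcal E\subset\mathbb R^d$, $d\ge2$, be a bounded open ellipsoid centered at the origin. Let $f\not\equiv0$ be entire on $\mathbb C^d$ and nonnegative on $\mathcal E$. Suppose that
$$\mathcal L(z)=\int_{\mathcal E}f(y)e^{z\cdot y}\,dy$$
agrees with a polynomial on a real sphere $\{|z|=c\}$, $c>0$. Then $\mathcal E$ is a ball.

**Lemma 5.** Suppose that $\Xi=I$ and $A=aO$, with $a>0$ and $O$ orthogonal. Suppose also that $\psi=F1_{\mathcal E}$ for a centered ball $\mathcal E$, and that $F=0$ on $\partial\mathcal E$. Then $M$ is a multiple of $I$.

**Theorem 1.** Let Assumption 1 hold, and fix $\theta>0$. Some quadratic law is optimal if and only if
$$MA=0,\qquad\text{or}\qquad A^\top MA=a^2M\ \text{ and }\ M\Xi M=\sigma^2M\ \text{ for some }a,\sigma>0. \tag{9}$$
If (9) holds, then $(M,\eta)$ is optimal for some $\eta\in(0,\theta]$.

*Proof.* Whenever $\ker M$ is $A$-invariant, it equals $\ker\Pi_n$. The problem and $\psi$ then descend to the quotient $\mathbb R^n/\ker M$. Condition (9) is unchanged by this reduction and by linear changes of coordinates.

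*Sufficiency.* This part is the familiar argument for isotropic sources [4]–[6]. Under (9), $\ker M$ is $A$-invariant. If $MA=0$, then $\mathcal P\psi$ is constant and $F=\theta-q$.

In the other case, choose coordinates on the quotient in which $q(x)=|x|^2$, $A=aO$ and $\Xi=\sigma^2I$, with $O$ orthogonal. By rotation invariance and Anderson's inequality, (7) preserves nonincreasing functions of $|x|$. Thus $\psi$ and $\mathcal P\psi$ are such functions. It follows that $F$ decreases strictly with $|x|$ and satisfies $F\le\theta-|x|^2$. Since $F(0)=\theta$, we have $\{F\le0\}=\{q\ge\eta\}$ for some $\eta\in(0,\theta]$.

*Necessity.* Suppose that $(\Pi,1)$ is optimal, after scaling $\Pi$. Put $\mathcal E=\{x:x^\top\Pi x<1\}$.

*Step 1: the boundary equation.* At each time $k\ge1$, a transmission occurs with probability at least $1-p_1>0$. The next state then has law $\mathcal N(0,\Xi)$, which has a positive density. By (6) and continuity, $F\ge0$ on $\mathcal E$ and $F\le0$ outside $\mathcal E$. Therefore
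$$\psi=F1_{\mathcal E},\qquad q(x)-J^*=\mathcal P\psi(x)>0\quad\text{for }x\in\partial\mathcal E. \tag{10}$$
The strict inequality holds because $\psi$ is continuous and nonnegative, with $\psi(0)>0$.

*Step 2: reduction to $M\succ0$.* On $\ker M$ we have $F>0$. Hence $\ker M\subset\mathcal E$, and so $\ker M\subset\ker\Pi$. On $\ker\Pi$ we have $F\ge0$, so $q$ is bounded there. Thus $\ker\Pi=\ker M$.

Suppose that $v\in\ker M$ and $Av\notin\ker M$. Take $x\in\partial\mathcal E$. Every point $x+tv$ lies in $\partial\mathcal E$, so (10) gives
$$0<q(x)-J^*=\mathcal P\psi(x+tv)\le\|\psi\|_\infty\Pr(Ax+tAv+\xi\in\mathcal E).$$
The right side tends to zero as $t\to\infty$, a contradiction. Hence $\ker M$ is $A$-invariant.

Pass to the quotient and whiten the noise. We may then assume that $\Xi=I$, $M\succ0$ and $\Pi\succ0$ on $\mathbb R^d$. Condition (9) is automatic for $d=1$, so let $d\ge2$.

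*Step 3: $A^\top A$ is proportional to $\Pi$.* Put $f(y)=(2\pi)^{-d/2}F(y)e^{-y\cdot y/2}$, and define $\mathcal L$ as in Lemma 4. Then
$$\mathcal P\psi(x)=e^{-Ax\cdot Ax/2}\mathcal L(Ax).$$
Since $\mathcal E$ is bounded, $\mathcal L$ is entire and $|\mathcal L(z)|\le c_1e^{c_1|z|}$ for some $c_1$. By (5), $F$ and $f$ are entire as well. Equation (10) becomes
$$\mathcal L(Ax)=(q(x)-J^*)\,e^{Ax\cdot Ax/2},\qquad x\in\partial\mathcal E. \tag{11}$$

Suppose that $A^\top A$ is not a multiple of $\Pi$. Simultaneous diagonalization gives $\Pi$-orthonormal vectors $b,b'$ with $Ab\cdot Ab'=0$ and $|Ab|>|Ab'|$. Along $x(\varphi)=b\cos\varphi+b'\sin\varphi$ we have
$$Ax\cdot Ax=\beta_0+\beta_1\cos2\varphi,\qquad\beta_1>0.$$
By analytic continuation, (11) holds at $x(\varphi)$ for all complex $\varphi$.

Take $\varphi=is$ with $s\to\infty$. The factor $q(x(\varphi))-J^*$ is a nonzero trigonometric polynomial of degree at most two. Its modulus is thus eventually at least $c_2e^{-2s}$, with $c_2>0$. The right side of (11) then has modulus at least
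$$c_2\exp\!\big(-2s+\tfrac12\beta_0+\tfrac12\beta_1\cosh2s\big).$$
The left side has modulus at most $c_1\exp(c_3e^s)$ for some $c_3$, a contradiction. Hence $A^\top A=c^2\Pi$ for some $c\ge0$.

*Step 4: isotropy.* If $c=0$, the quotient dynamics vanish, which is the first case of (9). Otherwise, $A$ maps $\partial\mathcal E$ onto the sphere $\{|z|=c\}$. On this sphere, (11) reads
$$\mathcal L(z)=e^{c^2/2}\big(q(A^{-1}z)-J^*\big),$$
and the right side is a polynomial. By Lemma 4, $\mathcal E$ is a ball. Thus $A=aO$ with $a>0$ and $O$ orthogonal. Lemma 5 shows that $M$ is a multiple of $I$, which gives the second case of (9). ∎

Condition (9) does not involve $\theta$. A quadratic law is therefore optimal at every price or at none. The condition also has a simple spectral consequence.

**Corollary 1.** For the system of Section II, suppose that Assumption 1 holds and a quadratic law is optimal. Then all eigenvalues of $A$ with modulus at least one have the same modulus. Their total algebraic multiplicity is at most the number of inputs.

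*Proof.* By (9), the subspace $\ker M=\ker LA$ is $A$-invariant. An eigenvector of $A$ in its complexification, with nonzero eigenvalue, is annihilated by $L$. It is therefore an eigenvector of the stable matrix $A-BL$. Thus $A$ is stable on $\ker M$.

The remaining eigenvalues are those of the quotient dynamics. They have a common modulus by (9), and their number is $\operatorname{rank}M\le\operatorname{rank}L$. ∎

**Remark 1.** The proof of [1, Theorem 3] identifies the zero set of the VoI with a level set of $q$. This requires $\mathbf Eh(Ae+\xi)$ to be constant on that level set, which does not follow from monotonicity.

### C. Loss of the one-step weight

We now quantify the loss of the law in [1] when its threshold is chosen optimally. Put $\varrho=\theta/J^*$. The optimal mean time between transmissions is at least $\varrho$, so a large $\varrho$ means that communication is rare.

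**Theorem 2.** Under Assumption 1, the following statements hold.

1. For every $\epsilon>0$ there is a $\varrho_0$, depending only on $\epsilon$, such that $\varrho\ge\varrho_0$ implies
$$\inf_{\eta>0}J(M,\eta)\le(\tfrac12+\epsilon)\,J^*\ln\ln\varrho .$$
2. There is a sequence of third-order systems of the form in Section II, with diagonal $A$ and $\varrho\to\infty$, for which
$$\inf_{\eta>0}J(M,\eta)\ge(\tfrac12-o(1))\,J^*\ln\ln\varrho .$$

*Proof.* Part 2) is proved in Section IV-B. For part 1), fix $\epsilon\in(0,\frac14)$ and put $\ell=\ln\varrho$. Constants below depend only on $\epsilon$, and $\varrho$ is large in terms of $\epsilon$ alone.

*Step 1: choice of the threshold.* Take $w=J^*/(1-\epsilon)$ and $\mu=w/\epsilon^2$. Then $\mathbf E[w\wedge\mu\zeta^2]\ge w\Pr(|\zeta|\ge\epsilon)\ge J^*$. Each term in (8) is at most $w$, so
$$m_k<\mu\quad\text{for all }k<t:=\lceil(1-\epsilon)\varrho\rceil .$$
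By (3), $\mathbf Ee^{q(X_k)/(4\mu)}\le\sqrt2$ for these $k$. A union bound shows that the threshold $4\mu\ln(3t)$ gives $\mathbf E\tau\ge t/2$.

By dominated convergence, $\mathbf E\tau$ is continuous in $\eta$ and tends to one as $\eta\downarrow0$. We can therefore choose $\eta\le8\mu\ell$ such that
$$\mathbf E\tau=\frac t\Lambda,\qquad\Lambda=\frac{\ln\ell}{2(1-2\epsilon)}.$$
Put $s=\lfloor\epsilon t\rfloor$. Then $2s<t$ and $p_s\le\mathbf E\tau/s\le\frac12$.

*Step 2: a uniform block estimate.* We claim that, for every $x$,
$$\sum_{k=s+1}^{2s}\mathbf E_x[q(X_k);\tau>k]\le c\,s\mu\sqrt{\ell\ln\ell}. \tag{12}$$
Factor $M=D^\top D$. Under $\Pr_x$, write $DX_k=f_k+Z_k$, where $f_k=DA^kx$ and $Z_k$ is the centered part. Set
$$\rho=\sqrt{2\mu\ln(12\ell^2)},\qquad b=4\rho\sqrt\eta+4\rho^2=O\big(\mu\sqrt{\ell\ln\ell}\big).$$
Call an index $k\in(s,2s]$ *large* if $|f_k|^2\ge b$. An index that is not large contributes at most $b+\mu$ to (12). Every index contributes at most $\eta$, so the first $\lceil s/\ell\rceil$ large indices contribute $O(s\mu)$ in total.

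If there are further large indices, let $I$ consist of the first $\lceil s/\ell\rceil$ of them. Put $G=\max_{k\in I}|f_k+Z_k|$. Each further large index contributes at most $\eta\Pr(G<\sqrt\eta)$. It therefore suffices to prove
$$\Pr(G<\sqrt\eta)\le\frac1{12\ell^2}. \tag{13}$$

For $j$ uniform on $\{0,\dots,2s-1\}$, the set $I-j$ contains any given point of $\{1,\dots,s\}$ with probability at least $1/(2\ell)$. Since $s(1-1/(2\ell))^{\lfloor3\ell^2\rfloor}<1$, at most $3\ell^2$ such sets cover $\{1,\dots,s\}$. Because $p_s\le\frac12$, one of these shifts satisfies
$$\Pr\Big(\max_{k\in I,\,k>j}|Z_{k-j}|\ge\sqrt\eta\Big)\ge\frac1{6\ell^2}.$$
Conditioning on the noise before time $j$ and applying Anderson's inequality gives the same lower bound for $\Pr(\max_{k\in I}|Z_k|\ge\sqrt\eta)$.

Now $\max_\pm|f_k\pm Z_k|^2\ge|f_k|^2+|Z_k|^2$, and the processes $Z$ and $-Z$ have the same law. Since $\sqrt{\eta+b}=\sqrt\eta+2\rho$, we obtain
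$$\Pr(G\ge\sqrt\eta+2\rho)\ge\frac1{12\ell^2}=e^{-\rho^2/(2\mu)}.$$
The variable $G$ is a $\sqrt\mu$-Lipschitz function of the whitened noise. The upper concentration bound forces $\mathbf EG\ge\sqrt\eta+\rho$. The lower concentration bound then gives (13), and (12) follows.

*Step 3: summation.* Apply (12) and the Markov property at the times $t_i=t-1-s+is$, $i\ge0$. The resulting blocks partition $\{k\ge t\}$. By Lemma 2,
$$s\sum_ip_{t_i}\le\sum_{k\ge t-2s}p_k\le e^{-(1-2\epsilon)\Lambda}\,\mathbf E\tau=\ell^{-1/2}\,\mathbf E\tau .$$
Hence the indices $k\ge t$ contribute at most $c\mu\sqrt{\ln\ell}\;\mathbf E\tau$ to the numerator of (4). The indices $k<t$ contribute at most $\mu\mathbf E\tau$, again by Lemma 2. Therefore
$$\frac{J(M,\eta)}{J^*}\le\frac{\ln\ell}{2(1-\epsilon)(1-2\epsilon)}+O\big(\sqrt{\ln\ell}\big).$$
Since $\epsilon$ can be arbitrarily small, part 1) follows. ∎

### D. Near-optimal quadratic scheduling

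The unbounded loss in Theorem 2 disappears if the weight looks ahead. We transmit when the predicted cost of the present mismatch, over a suitable horizon, reaches the price. Predicted costs also underlie the rollout designs of [12], [13].

**Theorem 3.** Let Assumption 1 hold. For $\lambda>\lambda_0$, let $N$ be the least positive integer such that
$$\sum_{k<N}(\lambda-m_k)\ge\theta .$$
Then $J(\Pi_N,\theta)\le\lambda$. In particular, for $\lambda=1.001\lambda_0$,
$$J(\Pi_N,\theta)\le3.88\,J^* .$$

*Proof.* Put $\alpha_k=\lambda-m_k$. Since $\lambda>\lambda_0$, there is a least $T$ with $\sum_{k<T}\alpha_k\ge2\theta$. Then $N\le T$, and $\alpha_k>0$ for $k<T$. The minimality of $N$ gives
$$\sum_{k=N-1}^{T-1}\alpha_k\ge\theta . \tag{14}$$
Write $\|x\|_i^2=x^\top\Pi_ix$. For $\|x\|_N^2<\theta$, define
$$G(x)=\mathbf E_x\sum_{k<\tau}(q(X_k)-\lambda).$$
This function is bounded, by Lemma 2 and $\Pi_N\succeq M$. By (4), we must show that $\theta+G(0)\le0$.

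*Step 1: a bound from any silent state.* We claim that
$$G(x)\le\|x\|_N^2-\alpha_{N-1}. \tag{15}$$
For $i\ge1$, the Gramians satisfy
$$q(x)+\mathbf E\|Ax+\xi\|_{i-1}^2=\|x\|_i^2+m_{i-1}.$$
Apply this with $i=N-k$ at time $k$, and stop at $\tau\wedge N$. Dropping the nonnegative terminal term gives
$$\begin{aligned}\mathbf E_x\sum_{k<\tau\wedge N}(q(X_k)-\lambda)&\le\|x\|_N^2-\mathbf E_x\sum_{k<\tau\wedge N}\alpha_{N-1-k}\\&\le\|x\|_N^2-\alpha_{N-1}-\Pr\nolimits_x(\tau>N)\sum_{k<N-1}\alpha_k .\end{aligned}$$

Let $\Delta<\infty$ be the supremum of $G(x)-\|x\|_N^2+\alpha_{N-1}$ over $\|x\|_N^2<\theta$. On $\{\tau>N\}$ we have $G(X_N)\le\theta-\alpha_{N-1}+\Delta$. The Markov property now yields
$$G(x)-\|x\|_N^2+\alpha_{N-1}\le\Pr\nolimits_x(\tau>N)\Big(\theta-\sum_{k<N}\alpha_k+\Delta\Big)\le p_1\Delta^+ .$$
Since $p_1<1$, we obtain $\Delta\le0$. This proves (15).

*Step 2: the start of a cycle.* Let $X_0=0$ and $t=T-N$, and put
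$$Y_k=\sum_{j<k}q(X_j)+\|X_k\|_N^2 .$$
The conditional mean of $Y_{k+1}-Y_k$ is $q(A^NX_k)+m_N$. Also, $\mathbf Eq(A^NX_k)=m_{k+N}-m_N$. Lemma 2 therefore gives
$$\mathbf EY_{\tau\wedge t}\le\sum_{k<t}p_km_{k+N}.$$
On $\{\tau\le t\}$, we bound the price $\theta$ by $\|X_\tau\|_N^2$. On $\{\tau>t\}$, we apply (15) to $X_t$. This gives
$$\begin{aligned}\theta+G(0)&\le\mathbf E\big[Y_{\tau\wedge t}-\lambda(\tau\wedge t)\big]+p_t(\theta-\alpha_{N-1})\\&\le-\sum_{k<t}p_k\alpha_{k+N}+p_t(\theta-\alpha_{N-1})\\&\le p_t\Big(\theta-\sum_{k=N-1}^{T-1}\alpha_k\Big)\le0,\end{aligned}$$
where the last step is (14). Thus $J(\Pi_N,\theta)\le\lambda$. The final assertion follows from Lemma 3, since $2.002/\kappa<3.88$. ∎

**Remark 2.** The design uses only the traces $m_k$ and the recursion $\Pi_{k+1}=M+A^\top\Pi_kA$. It needs no value iteration. Since $\Psi_0\ge0$, the factor $3.88$ also holds for the total cost $\Psi_0+J$.

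## IV. Examples

### A. The example of Wang and Hirche

The simulation in [1] uses
$$A=\operatorname{diag}(1.3,-1.1),\qquad B=(0.1,0.1)^\top,\qquad C=I,\qquad W=V=0.001I.$$
Here $\Xi\succ0$. Also, $M\ne0$ because $A$ is invertible and a stabilizing gain $L$ is nonzero. The two unstable eigenvalues have different moduli. By Corollary 1, no quadratic law is optimal, for any price and any admissible $Q$ and $R$. Since $A$ is diagonal, this is a counterexample to [1, Theorem 3].

### B. A family attaining the worst-case loss

We prove part 2) of Theorem 2. Let $T\to\infty$ through the integers, and put $\theta=T$, $\ell=\ln T$, $\Lambda=\ln\ell$ and $\sigma^2=1/\Lambda$. Take
$$\begin{aligned}A&=\operatorname{diag}(a_1,a_2,a_3)=\operatorname{diag}\big(\tfrac12,\ e^{-\Lambda^4/T},\ e^{\Lambda^2/(2T)}\big),\\ \Xi&=\operatorname{diag}\big(\sigma^2,\ \sigma^2(1-a_2^2),\ e^{-\Lambda^2}(a_3^2-1)\big),\\ q(x)&=(x_1+x_2)^2+x_3^2 .\end{aligned}$$
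The first mode forces a high threshold. The second makes the crossing probability insensitive to small changes of that threshold. The third can then grow unnoticed.

*Realization.* Let $A_1=\operatorname{diag}(a_1,a_2)$ and $\mathbf 1=(1,1)^\top$. Choose $C=I$, $R=I$, and the block-diagonal matrices
$$B=\operatorname{diag}(\mathbf 1,1),\qquad Q=\operatorname{diag}\big(I-A_1^2+\tfrac13A_1\mathbf 1\mathbf 1^\top A_1,\ 1\big).$$
The first block of $S$ is then $I$. The one-step cost is $\frac13(a_1^2x_1+a_2^2x_2)^2+M_{33}x_3^2$, with $M_{33}>0$. A diagonal change of coordinates gives the stated $q$. For diagonal $W=V$, the matrix $\Xi$ is diagonal and $\Xi_{ii}$ is a positive multiple of $W_{ii}$. Thus the stated $\Xi$ is attainable.

*The optimal cost.* Write $Z_k=X_{k,1}+X_{k,2}$ and $U_k=X_{k,3}$. These processes are independent, and
$$\operatorname{Var}Z_k\le3\sigma^2,\qquad\beta_k:=\operatorname{Var}U_k=e^{-\Lambda^2}\big(e^{\Lambda^2k/T}-1\big).$$
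Transmitting with period $T$ gives $J^*\le1+3/\Lambda+1/\Lambda^2$. Since $m_k\ge1$ for $k\ge2T$, we have $\lambda_0\ge1$, and so $J^*\ge\kappa/2$. Hence $\ln\ln\varrho=\Lambda+o(1)$.

It remains to exclude the possibility that, for some fixed $\epsilon\in(0,\frac12)$ and arbitrarily large $T$, a threshold $\eta$ satisfies
$$J(M,\eta)\le(\tfrac12-\epsilon)\Lambda . \tag{16}$$

*Step 1: the threshold is high.* By Lemma 2,
$$J(M,\eta)\ge T/\mathbf E\tau\ge T(1-p_1)\ge T\Pr(\sigma^2\zeta^2\ge\eta).$$
Since $T\Pr(\zeta^2\ge\ell)=T^{1/2-o(1)}$, inequality (16) forces $\eta\ge\ell/\Lambda$.

*Step 2: the cost of the third mode.* Put $\nu=\Lambda^{-3}$ and $b=\nu\sqrt\eta$. Then $b\to\infty$ and $(\sqrt\eta-\nu)^2+b\le\eta$. Let $k_*$ be the largest index with $\beta_{k_*}\le b/8$. For large $T$,
$$T\le k_*\le T\big(1+\Lambda^{-2}\ln(1+b)\big)\le T\ln\eta . \tag{17}$$
The least index $k'$ with $\beta_{k'}\ge4\eta$ is also at most $T\ln\eta$, and $p_{k'}\le\Pr(|\zeta|<\frac12)<\frac12$. Lemma 2 gives $\mathbf E\tau\le2T\ln\eta$.

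Since $a_3>1$, the process $U_k^2$ is a submartingale. Doob's inequality gives $\Pr(\max_{k\le k_*}U_k^2\ge b)\le\frac18$. For $k_*-T/\Lambda^2\le k\le k_*$, we have $\beta_k\ge b/32$ and $\Pr(U_k^2\ge\beta_k)>\frac14$. For these $k$, therefore,
$$\mathbf E\Big[U_k^2;\ \max_{j\le k_*}U_j^2<b\Big]\ge\frac b{256}.$$

Let $\Theta=\Pr(\max_{k\le k_*}|Z_k|<\sqrt\eta-\nu)$. When the events for $U$ and $Z$ both occur, we have $\tau>k_*$. Independence and (4) give
$$J(M,\eta)\ge\frac{\Theta\sqrt\eta}{512\,\Lambda^5\ln\eta}. \tag{18}$$

If $\eta>\ell^2$, a union bound gives $1-\Theta\le2T(\ln\eta)e^{-\eta}\to0$. Then (18) is at least $\ell^{1-o(1)}$, which contradicts (16). We may thus assume $\eta\le\ell^2$. By (17), $k_*=(1+o(1))T$.

*Step 3: the probability of remaining silent.* Let $\bar Z_k=Z_k+a_1^k\chi_1+a_2^k\chi_2$, where the independent Gaussian initial values $\chi_1,\chi_2$ make both modes stationary. Put
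$$s=\lfloor T/\Lambda^2\rfloor,\qquad s'=\lceil T/\Lambda^3\rceil,\qquad\pi(r)=\Pr\Big(\max_{1\le k\le s}|\bar Z_k|\ge r\Big).$$
By submultiplicativity and (16),
$$1-p_{s+s'}\le\frac{s+s'}{\mathbf E\tau}\le\frac{\frac12-\epsilon+o(1)}\Lambda .$$
For $k>s'$ we have $|\bar Z_k-Z_k|\le e^{-\Lambda}(|\chi_1|+|\chi_2|)$. This bound exceeds $\nu$ with probability $o(1/\Lambda)$. By stationarity,
$$\pi(\sqrt\eta+\nu)\le\frac{\frac12-\epsilon+o(1)}\Lambda . \tag{19}$$

Let $\Gamma$ be the covariance of $s$ consecutive values of the stationary second mode, and now let $\mathbf 1$ be the all-ones vector in $\mathbb R^s$. The autoregression gives
$$\mathbf 1^\top\Gamma^{-1}\mathbf 1=\sigma^{-2}\Big(1+(s-1)\frac{1-a_2}{1+a_2}\Big)\le2\Lambda^3 .$$
Gaussian regression writes this vector of values as $(\mathbf 1^\top\Gamma^{-1}\mathbf 1)^{-1/2}\zeta\mathbf 1$ plus a vector independent of $\zeta$. Consequently, $\max_{1\le k\le s}\bar Z_k$ and $\max_{1\le k\le s}(-\bar Z_k)$ have densities bounded by $\Lambda^{3/2}$. It follows that
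$$\pi(\sqrt\eta-\nu)-\pi(\sqrt\eta+\nu)\le4\nu\Lambda^{3/2}=o(1/\Lambda). \tag{20}$$

Apply Anderson's inequality to replace $Z$ by $\bar Z$. Then apply the Gaussian correlation inequality to $\lceil k_*/s\rceil=(1+o(1))\Lambda^2$ consecutive blocks. With (19) and (20), this gives
$$\Theta\ge\big(1-\pi(\sqrt\eta-\nu)\big)^{\lceil k_*/s\rceil}\ge\ell^{-1/2+\epsilon-o(1)} .$$
Since $\ell/\Lambda\le\eta\le\ell^2$, inequality (18) yields $J(M,\eta)\ge\ell^{\epsilon-o(1)}$. This contradicts (16) and completes the proof of Theorem 2. ∎

## V. Conclusion

For a fixed linear receiver and nondegenerate Gaussian innovations, we characterized the systems that admit an optimal quadratic scheduling law. Thresholding the one-step cost has asymptotic worst-case loss $\frac12\ln\ln(\theta/J^*)$, whereas a Gramian weight stays within a factor $3.88$. The best universal factor for stationary quadratic laws remains open. We make no claim about receivers that draw inferences from silence.

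## VI. Appendix

*Proof of the uniform bound in Proposition 1.* Let $U=\|\psi_\alpha\|_\infty$ and $Y=\sum_{k<n}q(X_k)$. Iterating (7) and using the convexity of the positive part gives
$$\psi_\alpha(x)\le n\theta+\mathbf E_x(U-2^{-n}Y)^+ .$$
The values of $Y$ for a noise sequence and for its negative sum to at least $2x^\top\Pi_nx$. Hence $\Pr_x(Y\ge x^\top\Pi_nx)\ge\frac12$, and
$$\psi_\alpha(x)\le n\theta+U-\tfrac12\big(U\wedge2^{-n}x^\top\Pi_nx\big).$$

Suppose that $U>2(n+1)\theta$. Choose $x\perp\ker\Pi_n$ with $\psi_\alpha(x)>U-\theta$. The last display gives $x^\top\Pi_nx<2^{n+1}(n+1)\theta$. Thus $|x|$ is bounded independently of $\alpha$.

The identity $\psi_\alpha(0)=\theta$ implies $\mathbf E\psi_\alpha(\xi)\le2\theta$. The Cauchy–Schwarz inequality, applied with the Gaussian likelihood ratio, now gives
$$U-\theta<\theta+\mathcal P\psi_\alpha(x)\le\theta+e^{x^\top A^\top\Xi^{-1}Ax/2}\sqrt{2\theta U}.$$
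This bounds $U$ independently of $\alpha$. ∎

*Proof of Lemma 4.* Complex continuation is a classical tool in the potential theory of ellipsoids [18]. We use it to reduce the statement to a moment problem on an interval.

Suppose that $\mathcal E$ is not a ball. Choose orthonormal coordinates such that $\mathcal E=D\mathbb B$, where $\mathbb B$ is the unit ball and $D=\operatorname{diag}(r_1,\dots,r_d)$ with $r_1>r_2$. Put
$$\omega(y)=y_1+iy_2,\qquad\rho(y)=c^2(y_1^2+y_2^2)/4 .$$
Let $z(\varphi)=c(\cos\varphi,\sin\varphi,0,\dots,0)$. Expanding the exponential gives, for $k\ge0$,
$$\frac1{2\pi}\int_0^{2\pi}\mathcal L(z(\varphi))e^{ik\varphi}d\varphi=\frac{(c/2)^k}{k!}\mu_k,\qquad\mu_k=\sum_{j\ge0}\frac{k!}{j!\,(j+k)!}\int_{\mathcal E}f\rho^j\omega^k\,dy .$$
By hypothesis, $\mu_k=0$ for all $k\ge k_0$, for some $k_0$. Positivity gives $\mu_0>0$.

Let $R_\varphi$ be the rotation by $\varphi$ in the first two coordinates. For entire $G$, the integral $\int_{\mathbb B}G(DR_\varphi x)\,dx$ is entire in $\varphi$. It is constant for real $\varphi$, and hence for all complex $\varphi$. Take $\varphi=i\operatorname{artanh}(r_2/r_1)$ and put $K=DR_\varphi$. With $r=\sqrt{r_1^2-r_2^2}>0$, we obtain
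$$\int_{\mathcal E}G(y)\,dy=\det D\int_{\mathbb B}G(Kx)\,dx,\qquad\omega(Kx)=rx_1 .$$

Let $\nu_0$ be the unit mass at $1$. For $j\ge1$, let $\nu_j(dt)=(1-t)^{j-1}dt/(j-1)!$ on $[0,1]$. The beta integral gives $\int t^k\nu_j(dt)=k!/(j+k)!$. Therefore
$$\mu_k=r^k\int_{-1}^1s^k\,\varsigma(ds),$$
where $\varsigma$ is the image, under $(x,t)\mapsto tx_1$, of the complex measure
$$\det D\sum_{j\ge0}\frac1{j!}f(Kx)\rho(Kx)^j\,dx\,\nu_j(dt)\quad\text{on }\mathbb B\times[0,1].$$
This measure has finite total variation, and the set $\{tx_1=0\}$ is null for it. Thus $\varsigma$ has no atom at zero.

All moments of $s^{k_0}\varsigma(ds)$ vanish, so this measure is zero by the Weierstrass theorem. Hence $\varsigma=0$, which contradicts $\mu_0>0$. ∎

*Proof of Lemma 5.* Let $d$ be the dimension and $r$ the radius of $\mathcal E$. Write $q(x)=\mu|x|^2+H(x)$, where $H(x)=x^\top M_0x$ and $\operatorname{tr}M_0=0$. Suppose that $M_0\ne0$.

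On bounded functions on $\overline{\mathcal E}$, define $\mathcal Kf=\mathcal P(f1_{\mathcal E})$. By Anderson's inequality, $\|\mathcal K\|\le\Pr(\xi\in\mathcal E)<1$. Thus (5) gives
$$F=\sum_{k\ge0}\mathcal K^k(J^*-q). \tag{21}$$
The operator $\mathcal K$ preserves radial functions.

To compute $\mathcal K^kH$, let $\xi'$ be standard Gaussian in $\mathbb R^{d+4}$. For bounded Borel $g$ and $x'\in\mathbb R^{d+4}$ with $|x'|=|x|$, the Bochner–Hecke identity [19] takes the form
$$\mathbf E\big[g(|x+\xi|)H(x+\xi)\big]=H(x)\,\mathbf Eg(|x'+\xi'|).$$
Indeed, for $g(t)=e^{-st^2/2}$ with $s\ge0$, both sides equal
$$H(x)(1+s)^{-(d+4)/2}e^{-s|x|^2/(2(1+s))}.$$
The general case follows from the uniqueness of Laplace transforms.

Fix a unit vector $v\in\mathbb R^{d+4}$. On $[0,r]$, define positive functions by $g_0=1$ and
$$g_{k+1}(\rho)=\mathbf E\big[g_k(|a\rho v+\xi'|);\ |a\rho v+\xi'|<r\big]. \tag{22}$$
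Induction gives $\mathcal K^kH(x)=a^{2k}g_k(|x|)H(O^kx)$. Put
$$b_k=a^{2k}g_k(r),\qquad M_k=(O^k)^\top M_0O^k .$$
Then $b_0=1$, and $b_k\to0$ geometrically because $\|\mathcal K\|<1$. Restrict (21) to $\partial\mathcal E$, where $F=0$. Each $H(O^kx)$ has spherical mean zero, so
$$\sum_{k\ge0}b_kM_k=0 . \tag{23}$$

We next show that $b_k$ is strictly decreasing, by a total positivity argument [20]. The density of $|a\rho v+\xi'|$ at $t$ is proportional to $t^{d+3}e^{-t^2/2}\Omega(a\rho t)$. Here $\Omega(z)$ is the average of $e^{zy_1}$ over the unit sphere of $\mathbb R^{d+4}$. Its power series has nonnegative coefficients, so $\ln\Omega(e^s)$ is convex in $s$. Hence $\Omega(a\rho't)/\Omega(a\rho t)$ is nondecreasing in $t$ whenever $\rho'>\rho\ge0$.

The function $g_1/g_0$ is nonincreasing, by Anderson's inequality. For $k\ge1$, the ratio $g_{k+1}(\rho)/g_k(\rho)$ is the mean of $g_k/g_{k-1}$ under the density proportional to
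$$g_{k-1}(t)\,t^{d+3}e^{-t^2/2}\,\Omega(a\rho t),\qquad0\le t<r.$$
These densities increase with $\rho$ in the likelihood ratio order. By induction, every ratio $g_{k+1}/g_k$ is nonincreasing.

If $b_{k+1}\ge b_k$ for some $k$, it follows that $a^2g_{k+1}\ge g_k$ on all of $[0,r]$. Applying (22) repeatedly gives $b_{j+1}\ge b_j$ for all $j\ge k$. This contradicts $b_j\to0$.

We finish as in the Eneström–Kakeya theorem. Conjugating (23) by $O$ and subtracting the result from (23) gives
$$M_0=\sum_{k\ge1}(b_{k-1}-b_k)M_k .$$
This is a convex combination, with positive weights, of matrices having the same Frobenius norm as $M_0$. Strict convexity forces $M_k=M_0$ for every $k$. Then (23) gives $M_0=0$, a contradiction. ∎
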